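# ROOT-n ESTIMATION IN SEMIPARAMETRIC ADDITIVE REGRESSION: HOW THE ERROR DISTRIBUTION MOVES THE SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

We find the minimax rate for $\beta$ in the model $y=x\beta+g(t)+\text{error}$, where $x\in[0,1]$, $t\in[0,1]^d$, and $g$ and $E(x\mid t)$ are Hölder functions of orders $0<s<d$ and $r\ge0$. The error is independent of the covariates. Its unknown density has enough moments, and its squared Hellinger distance from a translate by $u$ is of order $|u|^a$, $1\le a\le2$. The design is nondegenerate, and the density of $t$ is assumed smooth if $s$ or $r$ exceeds one. With $\nu=(2s+d)/(as+d)$, root-$n$ estimation is possible if and only if $s+r\ge d/(2\nu)$. This is the familiar threshold $d/2$ when the Fisher information is finite, and it is strictly smaller for errors such as the uniform and the exponential. One estimator attains the rate for all $a$, and knowing the error density does not improve the rate.

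---

Cuzick (1992) showed that the slope in a semiparametric additive model can be estimated efficiently without knowing the error density. He assumed finite Fisher information and two derivatives for both $g$ and $E(x\mid t)$. Further efficiency results under finite information are due to Schick (1993), Bhattacharya and Zhao (1997) and Yu, Mammen and Park (2011). In this theory the error distribution affects only the limiting variance.

A separate literature asks how much smoothness is needed. Donald and Newey (1994) obtained the root-$n$ rate for $s+r>d/2$. Robins et al. (2008, 2009) found the rate $n^{-2(s+r)/(2s+2r+d)}$ below that threshold, with a lower bound for the closely related functional $E\operatorname{Cov}(x,y\mid t)$. Gu (2026) and Hu and Simchi-Levi (2026) give sharp bounds in terms of black-box nuisance estimates. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) weaken the requirements on such estimates by restricting the design: $x-E(x\mid t)$ must be non-Gaussian and independent of $t$.

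Errors with infinite information are known to allow fast rates in other problems. For parametric models see Ibragimov and Has'minskii (1981) and, for unknown densities, Kao, Xu and Zhang (2024), Compton and Valiant (2025) and Compton and Schramm (2026). For linear functionals of a boundary curve see Korostelev and Tsybakov (1993) and Reiß and Selk (2017). These problems involve no confounding by a rough, unknown $E(x\mid t)$.

We show that the error distribution changes how much confounding can be removed, and we determine by how much. The conditional law of $x$ is not modelled beyond the smoothness of its mean.

## 1. Statement of the result

We observe

$$y_i=x_i\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $(x_i,t_i,\varepsilon_i)$ are independent copies of $(X,T,\varepsilon)$. Here $X\in[0,1]$, $T\in[0,1]^d$ has density $p$, and $\varepsilon$ is independent of $(X,T)$ with density $f$. Put $w(t)=E(X\mid T=t)$.

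Let $\|\cdot\|_s$ be the Hölder norm. It is the maximum of the sup norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of these. The norm $\|\cdot\|_0$ is the sup norm. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, using the same symbol for densities and for the laws of random vectors, and set

$$\omega_f(u)=H^2\big(f,f(\cdot-u)\big).$$

Fix $s>0$, $r\ge0$, $q>0$ and $A\ge2$. For $1\le a\le2$, let $\mathcal F_a$ consist of the densities with

$$A^{-1}|u|^a\le\omega_f(u)\le A|u|^a\quad(|u|\le1),\qquad\int|y|^qf(y)\,dy\le A.\tag{2}$$

Finite Fisher information corresponds to $a=2$. A density of bounded variation with a jump has $a=1$. Gamma and Weibull densities with shape parameter in $[1,2)$ have $a$ equal to that parameter. We assume no symmetry or unimodality, and nothing about the number or position of the singularities.

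Let $\mathcal P_f$ be the set of laws (1) with error density $f$ such that:

(i) $|\beta|\le A$, $\|g\|_s\le A$ and $\|w\|_r\le A$;

(ii) $E\operatorname{Var}(X\mid T)\ge1/A$ and $1/A\le p\le A$;

(iii) if $s\vee r>1$, then $\|p\|_{s\vee r}\le A$.

Define

$$\delta=\delta(a)=n^{-s/(as+d)},\qquad I=\delta^{a-2},\qquad\nu=\frac{2s+d}{as+d},$$

so that $n\delta^a=\delta^{-d/s}$ and $nI=n^\nu$. The minimax rate will be

$$\rho_n=\max\Big\{(nI)^{-1/2},\ (n^2I)^{-(s+r)/(2s+2r+d)}\Big\}.\tag{3}$$

The estimator uses the following selection rule, a form of ρ-estimation [Baraud, Birgé and Sart (2017), Baraud and Birgé (2018)]. Given a sample and finitely many conditional densities $f_m(y\mid x,t)$ with weights $\pi_m\ge0$, put

$$\Lambda_{mm'}=\frac1{24}\sum_i\frac{\sqrt{f_{m'}}-\sqrt{f_m}}{\sqrt{f_{m'}}+\sqrt{f_m}}(y_i\mid x_i,t_i),\qquad 0/0=0,$$

and select an $m$ minimizing $\pi_m+\max_{m'}(\Lambda_{mm'}-\pi_{m'})$.

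Divide the data into three subsamples of size $N=\lfloor n/3\rfloor$.

*First subsample.* Let $a'$ run over the grid of mesh $1/\lceil\log n\rceil$ in $[1,2]$, and put $\delta'=\delta(a')$. For each $a'$ take the following nets, each of minimal size and contained in the set it covers:

- a $\delta'$-net of $[-A,A]$;
- a sup norm $\delta'$-net of $\{\|g\|_s\le A\}$;
- a Hellinger $(\delta')^{a'/2}$-net of the union of the classes $\mathcal F_{a''}$ with $|a''-a'|\le1/\log n$.

Each triple of net points defines a conditional density through (1). Its weight is the logarithm of the number of grid points times the number of triples for that $a'$. Call the selected triple $(\hat\beta,\tilde g,\hat f)$. Let $\hat a$ be the exponent for which $\hat f\in\mathcal F_{\hat a}$, and put $\hat\delta=\delta(\hat a)$.

*Second subsample.* Partition $[0,1]^d$ into cubes $Q$ whose side $h_0$ is the largest power of 2 not exceeding $\hat\delta^{1/s}$. On each $Q$, rescaled to the unit cube, consider the polynomials $G$ of degree less than $s$ with coefficients in $\hat\delta\mathbb Z\cap[-6A,6A]$. Apply the rule, with zero weights, to the observations in $Q$ and the densities $\hat f(y-x\hat\beta-G(t))$. This gives a piecewise polynomial $\hat g$.

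*Third subsample.* Let $R\ge1$ be a constant and $\gamma=R\hat\delta$. Let $\phi_\gamma$ be the logistic density with scale $\gamma$, and write $f_\gamma=f*\phi_\gamma$ for any density $f$. Define

$$\ell=-\hat f_\gamma'/\hat f_\gamma,\qquad\psi=\ell*\phi_\gamma,\qquad J=\int\ell^2\hat f_\gamma .$$

Let $h$ be the largest power of 2 not exceeding $\min\{n^{-1/d},(n^2J)^{-1/(2s+2r+d)}\}$. Let $K(t,t')$ be the kernel of the orthogonal projection of $L_2[0,1]^d$ onto the functions that are polynomials of degree less than $s\vee r$ on each dyadic cube of side $h$. Put

$$U(b)=\frac1{N(N-1)}\sum_{i\ne k}K(t_i,t_k)(x_i-x_k)\,\psi\big(y_i-x_ib-\hat g(t_i)\big).\tag{4}$$

The estimator $\beta^*$ minimizes $|U(b)|$ over $\mathcal I=\{b:|b-\hat\beta|\le R^{1/2}\hat\delta\}$.

**THEOREM.** (a) *Suppose $s<d$ and $q>2s/(d-s)$. If $R$ is a sufficiently large constant, depending only on $d,s,r,q,A$, then*

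$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{1\le a\le2}\ \sup_{f\in\mathcal F_a}\ \sup_{P\in\mathcal P_f}P\big(|\beta^*-\beta|>L\rho_n\big)=0 .$$

*If $f$ is known and is used as the only candidate error density, this holds for all $s>0$ and $q>0$.*

(b) *Let $s>0$, $r\ge0$, $1\le a\le2$, and let $A$ be sufficiently large in terms of $a,d,s,r$. For every density $f$ with $\omega_f(u)=O(|u|^a)$ there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_f}P\big(|\tilde\beta-\beta|\ge c\rho_n\big)\ge\tfrac13 .$$

*The infimum is over all estimators, which may depend on $f$, and $T$ may be required to be uniform. If we also require $X\in\{0,1\}$ and $1/4\le w\le3/4$, the bound holds with $\rho_n/\log n$ in place of $\rho_n$.*

**REMARKS.** (i) The classical threshold $d/2$ splits into two. By (3),

$$\rho_n=O(n^{-1/2})\iff s+r\ge\frac d{2\nu},\qquad\qquad\rho_n=n^{-\nu/2}\iff s+r\ge\frac{d\nu}2 .$$

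Above the second threshold the rate is the same as for a completely randomized $X$. Below it, confounding determines the rate, which is

$$n^{-(1+\nu)(s+r)/(2s+2r+d)}.$$

Between the thresholds this is still faster than $n^{-1/2}$. The thresholds coincide only when $a=2$. Since $\nu<2$, the condition $s<d$ in (a) covers the whole confounded region. For $d=1$, condition (iii) is vacuous in that region.

(ii) Take $d=1$ and assume no smoothness of $w$, so $r=0$. With normal errors the root-$n$ rate requires $s\ge1/2$. With uniform or exponential errors it is attainable exactly when

$$s\ge(\sqrt{17}-1)/8\approx0.390,$$

and confounding ceases to affect the rate at $s=1/\sqrt2$. If instead $r=s$, the root-$n$ threshold falls from $1/4$ to $(\sqrt{41}-3)/16\approx0.213$.

(iii) The quantity $\delta$ is the accuracy with which $g$ is estimated, and $I$ is the order of the Fisher information of $f$ smoothed at that scale. For $a=d=1$, the first term of (3) is the rate of Reiß and Selk (2017). For $a=2$, the second is the rate of Robins et al. (2009). The main new assertions are the second term for $a<2$ and the resulting thresholds.

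(iv) The twice-smoothed score $\psi$ follows Cuzick (1992). Smoothed Fisher information is used for location estimation by Gupta, Lee and Price (2023). The statistic (4) is a second-order estimating function of the kind studied by Robins et al. (2008).

(v) The theorem concerns rates and not constants. The estimator uses $s,r,q,A$, and its first step is not computationally practical. Exponents $a<1$ are not treated. In the confounded region, the lower bound without a logarithm uses designs for which $\operatorname{Var}(X\mid T)$ vanishes on part of the cube, as condition (ii) permits.

## 2. Proof of the upper bound

Constants $c,C$ depend only on $d,s,r,q,A$, and $C_R$ may also depend on $R$. All statements are uniform over the laws in (a) and are made for large $n$. We prove that

$$U(\beta)=O_p(J\rho_n)\tag{5}$$

and that, with probability tending to one,

$$\beta\in\mathcal I\quad\text{and}\quad\inf_{b\in\mathcal I}\{-U'(b)\}\ge cJ.\tag{6}$$

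On the event (6), $|\beta^*-\beta|\le|U(\beta)|/(cJ)$, whether or not $U$ has a zero in $\mathcal I$. Thus (5) and (6) give (a).

Two elementary facts will be needed. First, $nI=\delta^{-(2s+d)/s}$, so the terms of (3) are at most $\delta^{1+d/(2s)}$ and $\delta n^{-s/(2s+d)}$. Hence $\rho_n=o(\delta)$. Second,

$$\omega_f(u)\asymp\min(1,|u|^a)\quad\text{for all real }u.\tag{7}$$

Indeed, the moment bound gives an integer $k\le C$ with $\omega_f(ku)\ge1$ whenever $|u|\ge1$, and $\omega_f(ku)\le k^2\omega_f(u)$.

**The first subsample.** By Kolmogorov and Tikhomirov (1959), the net for $g$ has log-cardinality at most $C(\delta')^{-d/s}$.

For the net of densities, replace $\sqrt f$ by its averages over intervals of length $c\delta'$ and truncate at $|y|=C(\delta')^{-2/q}$. Averaging has squared $L_2$ error at most $\sup_{|u|\le c\delta'}\omega_f(u)$, and truncation is controlled by the moment bound. The total error is therefore a small multiple of $(\delta')^{a'/2}$. The result lies in the unit ball of a space of dimension $C(\delta')^{-1-2/q}$. So this net has log-cardinality at most

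$$C(\delta')^{-1-2/q}\log n\le C(\delta')^{-d/s}.$$

This is the only use of the restrictions on $s$ and $q$, which explains the assertion for known $f$.

If $|a'-a|\le1/\log n$, then $\delta'\asymp\delta$ and $(\delta')^{a'}\asymp\delta^a$. Some candidate thus has squared Hellinger distance at most $C\delta^a$ from the truth and weight at most $Cn\delta^a$. Also $\sum_m e^{-\pi_m}=1$. By Lemma 1 below, with probability tending to one,

$$E_{X,T}\,H^2\big(f(\cdot-\Delta),\hat f\big)\le C\delta^a,\qquad\Delta=X(\beta-\hat\beta)+g(T)-\tilde g(T).$$

Some value $u_0$ of $\Delta$, with $|u_0|\le4A$, then satisfies $H^2(f(\cdot-u_0),\hat f)\le C\delta^a$. It follows that $E\omega_f(\Delta-u_0)\le C\delta^a$. By (7) and $a\ge1$, we get $E|\Delta-u_0|\le C\delta$. Moreover

$$E\{(X-w(T))(\Delta-u_0)\}=(\beta-\hat\beta)\,E\operatorname{Var}(X\mid T).$$

Replace $(\varepsilon,g)$ by $(\varepsilon+u_0,g-u_0)$. This changes neither the data nor $\omega_f$, and leaves $\|g\|_s\le5A$. We now have

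$$|\hat\beta-\beta|\le C\delta,\qquad H^2(f,\hat f)\le C\delta^a.\tag{8}$$

In particular $|\omega_{\hat f}^{1/2}-\omega_f^{1/2}|\le C\delta^{a/2}$. Evaluating this at a large constant multiple of $\delta$ gives $\delta^{\hat a}\asymp\delta^a$. Hence $|\hat a-a|\le C/\log n$ and $\hat\delta\asymp\delta$, so $\beta\in\mathcal I$ when $R$ is large. We condition on such a first subsample.

**The second subsample.** Condition also on the cubes into which the observations fall. With probability tending to one, every cube contains $N_Q\asymp nh_0^d\asymp\delta^{-a}$ of them.

Let $G_Q$ be the Taylor polynomial of $g$ on the rescaled cube, with coefficients rounded to $\hat\delta\mathbb Z$. In the rescaled coordinates, $\|g-G_Q\|_s\le C\delta$. Let $H_G$ be the Hellinger distance between candidate $G$ and the true law, both conditional on $T\in Q$. By (8),

$$\Big|H_G-E\{\omega_f(G-G_Q)\mid T\in Q\}^{1/2}\Big|\le C\delta^{a/2}.$$

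Thus $N_QH_{G_Q}^2\le C$. If the largest absolute coefficient of $G-G_Q$ is $k\hat\delta$, then (7) and the equivalence of norms on polynomials give $N_QH_G^2\ge ck^a-C$.

The number of such $G$ grows polynomially in $k$, so the sum in Lemma 1 is bounded. Let $M_Q$ be $1+k$ for the selected polynomial. By that lemma, the $M_Q$ have bounded moments of every order. They are independent, so Chebyshev's inequality gives, with probability tending to one,

$$h_0^d\sum_QM_Q^{s+3}\le C,\qquad\|g-\hat g\|_s\le C\delta M_Q\ \text{ on each rescaled }Q.\tag{9}$$

From now on we condition on this subsample too.

**The score.** Lemma 2, applied to $\hat f$, gives $J\asymp\gamma^{\hat a-2}\asymp\gamma^{a-2}$. The logistic density satisfies $|\phi_\gamma^{(j)}|\le C_j\gamma^{-j}\phi_\gamma$, with $C_1=1$. Hence $|\ell|\le1/\gamma$, and

$$\Big\{\int\ell^2f_\gamma(\cdot-u)\Big\}^{1/2}\le J^{1/2}+\gamma^{-1}H\big(f(\cdot-u),\hat f\big)\le CJ^{1/2}(1+|u|/\gamma).$$

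Put $\Psi(u)=E\psi(\varepsilon+u)=\int\ell\,f_\gamma(\cdot-u)$. For each fixed $j$ we obtain

$$\begin{aligned}E\psi^{(j)}(\varepsilon+u)^2&\le C\gamma^{-2j}J(1+|u|/\gamma)^2,&&j\ge0,\\ |\Psi^{(j)}(u)|&\le C\gamma^{1-j}J(1+|u|/\gamma),&&j\ge1.\end{aligned}\tag{10}$$

The first line uses $(\psi^{(j)})^2\le C\gamma^{-2j}\,\ell^2*\phi_\gamma$. The second uses Cauchy–Schwarz and Lemma 2 for $f$.

Next, $\int\psi\hat f=0$ and $\int\psi'\hat f=J$. For any $v$,

$$\Big|\int v(f-\hat f)\Big|\le H(f,\hat f)\big(\|v\|_{L_2(f)}+\|v\|_{L_2(\hat f)}\big).$$

Taking $v=\psi$ and $v=\psi'$ and using (8) gives

$$|\Psi(0)|\le C\gamma J,\qquad|\Psi'(0)-J|\le CR^{-1/2}J.\tag{11}$$

For $b\in\mathcal I$, the residual in (4) is $\varepsilon+\Delta_b$, where

$$\Delta_b=X(\beta-b)+g(T)-\hat g(T),\qquad|\Delta_b|\le CR^{-1/2}\gamma M_Q\quad(T\in Q).\tag{12}$$

**Variances.** The kernel $K$ is bounded by $Ch^{-d}$ and vanishes unless both arguments lie in one cube of side $h$. Consider the U-statistic with terms $K(t_i,t_k)(x_i-x_k)\zeta_i$, where $\zeta_i$ is a function of observation $i$. Each term has second moment at most $Ch^{-d}E\zeta^2$. Its conditional mean given either observation has second moment at most $CE\zeta^2$. The variance is therefore at most

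$$C\{n^{-1}+(n^2h^d)^{-1}\}E\zeta^2.$$

Take $\zeta=X^j\psi^{(j)}(\varepsilon+\Delta_b)$. By (9), (10), (12) and the choice of $h$,

$$\operatorname{Var}U^{(j)}(b)\le C_R(\gamma^{-j}J\rho_n)^2,\qquad j=0,1,2,\quad b\in\mathcal I.\tag{13}$$

**Proof of (6).** By (10)–(12), $|\Psi'(\Delta_b)-J|\le CR^{-1/2}JM_Q^2$ on $Q$. Let $K$ also denote the projection operator. Using (9),

$$-J^{-1}EU'(b)\ge\int\operatorname{Var}(X\mid t)\,p\,Kp+\frac12\iint K(t,t')\{w(t)-w(t')\}^2p(t)p(t')-CR^{-1/2}.$$

If $s\vee r\le1$, then $K\ge0$ and $Kp\ge1/A$, so the two integrals total at least $A^{-2}$.

Otherwise $Kp\to p$ uniformly by (iii). The second term equals $\int w^2p\,Kp-\langle wp,K(wp)\rangle$. Since $K$ is a projection, this is at least $\int w^2p(Kp-p)=o(1)$. The total is then at least $A^{-2}-o(1)$.

In either case we can fix $R$ so large that $-EU'\ge J/(2A^2)$ on $\mathcal I$. Finally, by (13),

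$$E\sup_{\mathcal I}|U'-EU'|\le E|U'(\beta)-EU'(\beta)|+\int_{\mathcal I}E|U''-EU''|\le C_RJ\rho_n/\delta=o(J).$$

This proves (6).

**Proof of (5).** By (13) it suffices to bound

$$EU(\beta)=\iint K(t,t')\{w(t)-w(t')\}\mu(t)p(t)p(t'),\qquad\mu=\Psi(g-\hat g).$$

Let $\Phi(u)=\Psi(\gamma u)/(\gamma J)$. By (10) and (11), $\Phi$ and its derivatives up to order $\lceil s\rceil$ are bounded by $C(1+u^2)$. The chain rule and (9) give $\|\mu\|_s\le C\gamma JM_Q^{s+3}$ on the rescaled cube. Since $h_0^s\asymp\delta$, in the original coordinates

$$\|\mu\|_s\le C_RJM_Q^{s+3}\quad\text{on }Q.$$

Each cube of side $h$ lies within one $Q$.

If $s\vee r\le1$, symmetry of $K$ allows us to replace $\mu(t)$ by $\{\mu(t)-\mu(t')\}/2$. Then (9) gives $|EU(\beta)|\le C_RJh^{s+r}$.

Otherwise let $K^\perp$ be the complementary projection. Then

$$EU(\beta)=\langle K^\perp(\mu p),K^\perp(wp)\rangle-\langle K^\perp(w\mu p),K^\perp p\rangle .$$

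On each $Q$, these four functions have smoothness $s$, $r$, $s\wedge r$ and $s\vee r$, respectively. Taylor approximation and (9) again give the bound $C_RJh^{s+r}$. Since $h^{s+r}\le C_R\rho_n$, (5) follows. Part (a) is thus reduced to two lemmas.

**LEMMA 1.** *Apply the selection rule to $N$ independent observations with a common law. Let $H_m$ be the Hellinger distance between that law and the law with the same design and conditional density $f_m$. Put $c_0=1/576$. For any $m$ and $z>0$, the selected index $\hat m$ satisfies*

$$P\big\{c_0NH_{\hat m}^2>2(NH_m^2+\pi_m+z)\big\}\le e^{-z}\sum_{m'}\exp(-\pi_{m'}-c_0NH_{m'}^2).$$

PROOF. This is the basic bound of ρ-estimation, and we include the argument for completeness. Integrate with respect to the design law times Lebesgue measure. Let $v,u,u'$ be the square roots of the true conditional density, $f_m$ and $f_{m'}$. Put

$$V=\frac{u'-u}{u'+u},\qquad e=v-\frac{u+u'}2 .$$

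Then $|V|\le1$ and $\|e\|_2\le(H_m+H_{m'})/2$. Expanding $v^2$ gives

$$EV=\tfrac12(H_m^2-H_{m'}^2)+\int Ve^2\le\tfrac32H_m^2-\tfrac16H_{m'}^2 .$$

Also $(EV^2)^{1/2}\le\|u'-u\|_2/2+\|e\|_2\le H_m+H_{m'}$. Since $\exp x\le1+x+x^2$ for $|x|\le1$,

$$E\exp\Lambda_{mm'}\le\exp(NH_m^2-2c_0NH_{m'}^2).$$

Outside an event of the stated probability, therefore,

$$\Lambda_{mm'}-\pi_{m'}\le NH_m^2+z-c_0NH_{m'}^2\quad\text{for all }m'.$$

The criterion at $m$ is then at most $\pi_m+NH_m^2+z$. By antisymmetry of $\Lambda$, the criterion at $\hat m$ is at least $c_0NH_{\hat m}^2-NH_m^2-z-\pi_m$. Comparing the two proves the lemma. □

**LEMMA 2.** *If $f$ satisfies (7), then for each fixed $j\ge1$ and all sufficiently small $\gamma$,*

$$\int(f_\gamma^{(j)})^2/f_\gamma\le C\gamma^{a-2j},\qquad\int(f_\gamma')^2/f_\gamma\ge c\gamma^{a-2}.$$

PROOF. Since $\int\phi_\gamma^{(j)}=0$,

$$f_\gamma^{(j)}(y)=\iint\phi_\gamma^{(j)}(u)\phi_\gamma(v)\{f(y-u)-f(y-v)\}\,du\,dv .$$

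Factor the difference into a difference and a sum of square roots, and apply Cauchy–Schwarz. This yields

$$\int(f_\gamma^{(j)})^2/f_\gamma\le C\gamma^{-2j}\iint\phi_\gamma(u)\phi_\gamma(v)\,\omega_f(u-v)\,du\,dv\le C\gamma^{a-2j}.$$

Convexity gives $H^2(f,f_\gamma)\le C\gamma^a$. Hence, for $L\gamma\le1$,

$$c(L\gamma)^{a/2}\le\omega_f(L\gamma)^{1/2}\le C\gamma^{a/2}+\tfrac12L\gamma\Big\{\int(f_\gamma')^2/f_\gamma\Big\}^{1/2}.$$

Take $L$ to be a large constant. □

## 3. Proof of the lower bound

Constants may now depend on $f$ and $a$, and $T$ is uniform. The proof has two ingredients. The first is that a suitable random Hölder function makes the errors behave as though their Fisher information were at most of order $I$.

Precisely, Lemma 5 below provides a random function $g_0$ with $\|g_0\|_s\le1$, independent of everything else, and a set $\mathcal E_n$ of configurations $(t_1,\dots,t_n)$ whose probability tends to one. For each fixed configuration in $\mathcal E_n$, the vector $W=(g_0(t_i)+\varepsilon_i)_{i\le n}$ satisfies

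$$H(W,W+z)\le C\|z\|_\infty(kI)^{1/2}+Cn^{-1/2}\tag{14}$$

for every $z\in\mathbb R^n$ with at most $k$ nonzero coordinates.

The second ingredient is a coupling of two priors with different slopes. Under the coupling the designs coincide, and the regression vectors differ in few coordinates.

We use the standard reduction to testing. Suppose two priors have fixed slopes $2c\rho_n$ apart, each gives $\mathcal P_f$ probability tending to one, and the two mixture laws of the data are within $1/3+o(1)$ in total variation. Then the bound in (b) holds. Recall that total variation is at most $H$.

**The first term of (3).** Let $X$ be a fair coin independent of $T$, and let $g=g_0$. Compare $\beta=0$ with $\beta=c(nI)^{-1/2}$. For small $c$, (14) with $k=n$ gives what is required. This proves (b), including its last assertion, when $s+r\ge d\nu/2$.

**The second term of (3).** Suppose $s+r<d\nu/2$, and now put

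$$h=(n^2I)^{-1/(2s+2r+d)},\qquad\tau=c_1h^s,\qquad\theta=c_1h^r,$$

with $c_1$ small. Then $h^{s+r}=\rho_n$, and $nh^d$ is a negative power of $n$. Choose an integer $M$ with $n(nh^d)^M\to0$. With probability tending to one, no $t_i$ has $M$ other design points within sup distance $3h$. We work on that event.

Call $t_i$ *isolated* if no other design point is within distance $3h$. The expected number of points that are not isolated is at most $Cn^2h^d$.

Let $\chi_m(t)=\chi(t/h-m)$, $m\in\mathbb Z^d$, be a smooth nonnegative partition of unity, with $\chi$ supported in $[-1,1]^d$. Let $v_m(t)=v(t/h-m)$, where $v$ is smooth, $0\le v\le1$, $v=1$ on $[-1,1]^d$ and $v=0$ outside $[-2,2]^d$. Put

$$\kappa(\xi)=\kappa_0(1-\xi^2)_+^2,\qquad\kappa_*(\xi)=1-\kappa(\xi-\theta)-\kappa(\xi+\theta).$$

Choose $\kappa_0=\kappa_0(M)>0$ so small that $\kappa_*\ge1/2$ and $(\log\kappa_*)'$ has Lipschitz constant at most $1/M$. Both functions are even, and $(\log\kappa)''\le-4$ on $(-1,1)$.

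Let the $\xi_m$ be independent and uniform on $[-2,2]$. Given these and $t_i$, generate $x_i$ in three steps, independently over $i$:

1. Draw a label $m_i$ with probabilities $\chi_m(t_i)$.
2. Draw $\eta_i$ equal to $1$, $-1$ or $0$ with probabilities $\kappa(\xi_{m_i}-\theta)$, $\kappa(\xi_{m_i}+\theta)$ and $\kappa_*(\xi_{m_i})$.
3. Set $x_i=(1+\eta_i)/2$.

The two priors share this design and have

$$\beta_\pm=\mp2\tau\theta,\qquad g_\pm=g_0\pm\tau\Big(\theta+\sum_m\xi_mv_m\Big).$$

Their regression vectors are

$$g_0(t_i)\pm\tau\Big(\sum_m\xi_mv_m(t_i)-\theta\eta_i\Big).\tag{15}$$

We check that the priors concentrate on $\mathcal P_f$. We have

$$2w-1=\sum_m\chi_m\{\kappa(\xi_m-\theta)-\kappa(\xi_m+\theta)\},$$

with coefficients of order $\theta$, so (i) holds for small $c_1$. Also $\operatorname{Var}(X\mid t)\ge\frac18\sum_m\chi_m(t)\{1-\kappa_*(\xi_m)\}$. By the law of large numbers, (ii) holds with prior probability tending to one when $A$ is large.

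To couple the priors, condition on $\mathcal D=(t_i,m_i,\eta_i)_{i\le n}$. The $\xi_m$ remain independent. Suppose the observations labelled $m$ include $j$ values $\eta=1$, $k$ values $\eta=-1$ and $l$ zeros, so $j+k+l\le M$. The conditional density of $\xi_m$ on $[-2,2]$ is proportional to

$$\varpi(\xi)=\kappa(\xi-\theta)^j\kappa(\xi+\theta)^k\kappa_*(\xi)^l .$$

Let $F_m$ be its distribution function, and put $\xi_m'=F_m^{-1}(1-F_m(\xi_m))$. Then $(\mathcal D,\xi')$ and $(\mathcal D,\xi)$ have the same law. We claim that

$$\begin{aligned}\xi_m+\xi_m'&=0&&\text{if no observation has label }m,\\ \xi_m+\xi_m'&=2\theta\eta_i&&\text{if only observation }i\text{ has label }m,\\ |\xi_m+\xi_m'|&\le3\theta&&\text{in all cases.}\end{aligned}\tag{16}$$

The first two lines hold because $\varpi$ is then symmetric about $0$ and $\theta\eta_i$, respectively. Symmetry also gives the third line when $j+k=0$.

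If $j+k\ge1$, compare $\varpi(\xi)$ with

$$\varpi(3\theta-\xi)=\kappa(\xi-2\theta)^j\kappa(\xi-4\theta)^k\kappa_*(\xi-3\theta)^l .$$

Each factor $\kappa$ has moved to the right by at least $\theta$, and so have both ends of the support. Where both densities are positive, the derivative of $\log\{\varpi(3\theta-\xi)/\varpi(\xi)\}$ is at least $4\theta-3\theta>0$. Hence $3\theta-\xi_m$ is stochastically larger than $\xi_m$. In terms of quantiles, this says $\xi_m+\xi_m'\le3\theta$. Reflection interchanges $j$ and $k$ and gives the other side of the bound. This proves (16).

Now use $\xi$ in (15) with the plus sign and $\xi'$ with the minus sign. The two regression vectors differ by

$$z_i=\tau\Big\{\sum_m(\xi_m+\xi_m')v_m(t_i)-2\theta\eta_i\Big\},$$

and $\|z\|_\infty\le C\tau\theta$ by (16).

If $t_i$ is isolated, no other observation has a label $m$ with $v_m(t_i)\ne0$. Since $v_{m_i}(t_i)=1$, the first two lines of (16) give $z_i=0$ exactly.

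Apply (14) conditionally on $(\mathcal D,\xi,\xi')$ and average. The total variation distance between the two mixtures is at most

$$C\tau\theta(n^2h^dI)^{1/2}+o(1)=Cc_1^2+o(1).$$

The slopes differ by $4c_1^2\rho_n$, so a small $c_1$ gives the bound.

**Binary $X$.** Give $\xi_m$ the density proportional to $e^{-\xi^2/2}\cosh\theta\xi$, and let $\eta\in\{-1,1\}$ have conditional probabilities $e^{\theta\eta\xi}/(2\cosh\theta\xi)$. If $l$ observations have label $m$ and their $\eta$ values sum to $S$, then

$$\varpi(\xi)=e^{-\xi^2/2+\theta S\xi}(\cosh\theta\xi)^{1-l}.$$

The first two lines of (16) hold as before. For $l\ge1$ the last factor is even and log-concave, so $\varpi(2l\theta-\xi)/\varpi(\xi)$ is nondecreasing. With reflection, this gives $|\xi_m+\xi_m'|\le2M\theta$.

With probability tending to one, all the relevant $|\xi_m|$ are at most $C(\log n)^{1/2}$. Dividing both $\tau$ and $\theta$ by $(\log n)^{1/2}$ therefore ensures (i), (ii) and $1/4\le w\le3/4$. The same argument gives the bound $c\rho_n/\log n$.

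It remains to establish (14). For a random vector $W$ and an independent fair sign $\sigma$, write

$$D(z)=H(W,W+z),\qquad S(z)=H(W,W+\sigma z).$$

These act as first and second differences. The function $D$ is even and subadditive. Adding an independent vector to $W$ increases neither $D$ nor $S$. The next lemma is a Hellinger analogue of Marchaud's inequality in approximation theory.

**LEMMA 3.** *For every $W$ and $z$, $D(z)\le\frac13D(3z)+8S(z)$.*

PROOF. Let $P_i$ be the law of $W+iz$. Put $Q_1=(2P_0+P_3)/3$, $Q_2=(P_0+2P_3)/3$ and $e_i=H(P_i,Q_i)$.

We have $Q_1=(P_0+Q_2)/2$ and $H(P_1,(P_0+P_2)/2)=S(z)$. Convexity of $H^2$ gives $e_1\le S(z)+e_2/\sqrt2$. Similarly $e_2\le S(z)+e_1/\sqrt2$. Hence $e_1,e_2\le4S(z)$.

For the corresponding densities, $q_1-q_2=(p_0-p_3)/3$, and concavity gives $\sqrt{q_1}+\sqrt{q_2}\ge\sqrt{p_0}+\sqrt{p_3}$. So $H(Q_1,Q_2)\le D(3z)/3$. Since $D(z)=H(P_1,P_2)$, the triangle inequality finishes the proof. □

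**LEMMA 4.** *Let $P_m^+,P_m^-$ be finitely many pairs of laws, with $H_m=H(P_m^+,P_m^-)$. Then*

$$H\Big(\tfrac12\bigotimes_mP_m^++\tfrac12\bigotimes_mP_m^-,\ \bigotimes_m\tfrac12(P_m^++P_m^-)\Big)\le\sqrt2\sum_mH_m^2 .$$

*For two pairs, the left side is at most $H_1H_2$.*

PROOF. Put $d_m=\frac12\int(p_m^+-p_m^-)^2/(p_m^++p_m^-)\le H_m^2$. By expanding the products, the $\chi^2$ divergence of the first law from the second is the sum of $\prod_{m\in B}d_m$ over nonempty sets $B$ of even size. For two pairs this is $d_1d_2$. In general it is at most $\cosh(\sum d_m)-1$, which is at most $(\sum d_m)^2$ when $\sum d_m\le1$. Now use $H^2\le\min(2,\chi^2)$. □

The last lemma is related in spirit to the fact that a convolution of several irregular densities can have finite Fisher information [Bobkov, Chistyakov and Götze (2014)]. Here observations that share a random coefficient smooth one another.

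**LEMMA 5.** *Let $s>0$, $1\le a\le2$ and $\omega_f(u)\le C|u|^a$, and let $T$ be uniform. Then there exist $g_0$ and $\mathcal E_n$ with the properties stated at (14).*

PROOF. *Construction.* Put $h_0=\delta^{1/s}$, so that $nh_0^d=\delta^{-a}$. We use the levels $j\ge0$ with $2^{jd}\le\delta^{-a/2}$.

At level $j$, take the grid of cubes of side $h_j=2^{-j}h_0$ and its diagonal translates by multiples of $h_j/L_j$, where $L_j=2^{j+1}d$. This gives $L_j$ grids. The *margin* of a cube consists of its points at distance less than $h_j/(2L_j)$ from its boundary, and the rest is its *core*. Each coordinate can place a point in a margin for at most one grid. So every point lies in a margin for at most $d$ of the $L_j$ grids.

For each cube $Q$ take a smooth function $0\le v_Q\le1$, equal to 1 on the core and 0 outside $Q$, whose derivatives of order $i$ are $O((L_j/h_j)^i)$. Put $R_j=4^{j(s+1)}$ and

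$$g_0=\sum_j\ \sum_{Q\text{ of level }j}\delta R_j^{-1}\zeta_Qv_Q .$$

The $\zeta_Q$ are independent, with a fixed density of finite Fisher information supported in $[-c,c]$. Each grid of level $j$ contributes at most $Cc4^{-j}$ to $\|g_0\|_s$. Thus $\|g_0\|_s\le1$ for small $c$.

Let $\mathcal E_n$ be the event that every cube of every level $j$ contains at most $2^{1-jd}\delta^{-a}$ design points. Its probability tends to one by Bernstein's inequality. Fix a configuration in $\mathcal E_n$, and identify indices with their design points.

*Reduction.* For a set $B$ of indices put $\alpha_B=|B|\delta^a$. It suffices to prove

$$D(\lambda\delta1_B)\le C\alpha_B^{1/2}\lambda,\qquad n^{-2}\le\lambda\le1.\tag{17}$$

Indeed, if $\|z\|_\infty>\delta$, then (14) follows from $D(z)^2\le\sum_i\omega_f(z_i)$. Otherwise expand the positive and negative parts of $z/\|z\|_\infty$ in binary digits. Apply (17) and subadditivity to the terms of $z$ of size at least $n^{-2}$. Their bounds form a geometric series with sum at most $C\|z\|_\infty(kI)^{1/2}$. The remainder has coordinates $O(n^{-2})$ and contributes $O(n^{-1/2})$.

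Deleting terms from $g_0$ can only increase $D$ and $S$. Split $B$ into $2d$ parts, each lying in the cores of one grid of level 0. For a given part, keep only those terms of $g_0$ whose cubes lie inside a cube of that grid. Then $W$ splits into independent blocks, and $D^2$ is at most the sum over the blocks.

We may therefore assume that $B$ lies in the core of a single cube $Q_0$ of level 0, and that $g_0$ contains just the terms with $Q\subset Q_0$. In particular $\alpha_B\le2$.

Since $a\ge1$, we have $\omega_f(u)\le C\lambda\delta^a$ whenever $|u|\le2\lambda\delta$ and $\lambda\le3$. Iterating Lemma 3 until $3^i\lambda\ge1$ gives, for any set $B'$ and any choice of retained terms,

$$D(\lambda\delta1_{B'})\le C\alpha_{B'}^{1/2}\lambda+8\sum_{i\ge0:\,3^i\lambda<1}3^{-i}S(3^i\lambda\delta1_{B'}),\qquad\lambda\le3.\tag{18}$$

*One coefficient.* Let $B'$ lie in the core of a cube $Q$ of level $j$, and keep only the term of $g_0$ belonging to $Q$. Put $u=\lambda\delta$ with $\lambda\le3$. There are two ways to shift $W$ by $\pm(u/2)1_{B'}$:

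- shift the errors in $B'$ by $\pm u/2$;
- shift the coefficient $\delta R_j^{-1}\zeta_Q$ by $\pm u/2$, and shift the errors in $Q\setminus B'$ by $\mp uv_Q(t_i)/2$.

These act on independent groups of variables. The squared Hellinger distances between the plus and minus versions are at most $C\alpha_{B'}\lambda$ and $C(2^{-j}\lambda+R_j^2\lambda^2)$, respectively.

Perform both shifts with random signs. Equal signs produce $W+\sigma u1_{B'}$, and opposite signs produce $W$. By Lemma 4 for two pairs, each of these laws is within the product of the two distances of the law obtained with independent signs. Therefore

$$S(\lambda\delta1_{B'})^2\le C\alpha_{B'}\big(2^{-j}\lambda^2+R_j^2\lambda^3\big).\tag{19}$$

In particular $S\le C\alpha_{B'}^{1/2}R_j\lambda$. The sum in (18) has $O(1+|\log\lambda|)$ terms, so

$$D(\lambda\delta1_{B'})^2\le C\alpha_{B'}R_j^2\lambda^{3/2}.\tag{20}$$

*Two levels.* Used at level 0, (19) would give (17) only up to a logarithm. A finer level removes this loss.

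Let $n^{-2}\le\lambda\le1$, and take a level $j$ with $2^j\ge4d$. Every cube of that level which meets the core of $Q_0$ lies inside $Q_0$. Choose a grid of level $j$ whose margins contain a subset $B_0$ of $B$ with $|B_0|\le2^{-j}|B|$. Put

$$z_0=\lambda\delta1_{B_0},\qquad z_1=\lambda\delta1_{B\setminus B_0}.$$

With independent fair signs $\sigma,\sigma_0,\sigma_1$,

$$S(z_0+z_1)\le H\big(W+\sigma z_0+\sigma z_1,\ W+\sigma_0z_0+\sigma_1z_1\big)+S(z_0)+S(z_1).$$

For the first term, delete $g_0$ and apply Lemma 4 to the errors in $B_0$ and in $B\setminus B_0$. For the second, apply (19) to $Q_0$. Since $\alpha_B\le2$, both terms are at most $C\alpha_B^{1/2}2^{-j/2}\lambda$.

For the third term, keep only the coefficients of the chosen grid. Its cubes are then independent blocks. Write $z_Q$ for the restriction of $z_1$ to such a cube. Lemma 4 allows us to replace the common sign by an independent sign for each cube, giving

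$$S(z_1)\le\sqrt2\sum_QD(2z_Q)^2+\Big\{\sum_QS(z_Q)^2\Big\}^{1/2}.$$

Insert (19) and (20), and collect the three terms:

$$S(\lambda\delta1_B)\le C\alpha_B^{1/2}\lambda\big(2^{-j/2}+R_j^2\lambda^{1/2}\big).$$

Finally let $j$ be the least integer with $2^j\ge4d\lambda^{-2\iota}$. Choose the constant $\iota>0$ so small that $8\iota(s+1)+\iota\le1/2$, and that this level is available for all $\lambda\ge n^{-2}$ when $n$ is large. Then

$$S(\lambda\delta1_B)\le C\alpha_B^{1/2}\lambda^{1+\iota}.$$

The sum in (18) is now bounded by a geometric series, and (17) follows. This proves the lemma and completes the proof of the theorem. □
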